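# A Short Proof of the Optimal High-Rate Quantizer for Neural Network Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chatterjee and Varshney used high-rate theory to design scalar quantizers for the weights of a neural network. For a specific trained network, their derivation expands the error cell by cell and then solves a relaxed problem over two-dimensional densities. We show that one integration by parts replaces the expansion and makes the relaxation unnecessary for optimality. Under their separability condition, their error criterion is exactly the square of an ordinary weighted distortion, at every rate. The arithmetic–geometric mean inequality then gives the optimal quantizer. The same elementary tools prove their result for a class of functions without appeal to distributed functional quantization.**

***Index Terms*—high-rate quantization; neural network compression**

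## I. Introduction

A trained neural network can run on a small device only if its weights are stored with few bits. Practical schemes cluster the weights [1], sometimes taking account of their effect on the loss [2]. The underlying question is where to place the representation points so that the network output has the least mean squared error (MSE).

Chatterjee and Varshney [3] studied this question at high rate in two settings. For a function drawn at random from a class, their Proposition 1 gives the best point density for each edge. Their main result, derived in the text of [3, Sec. III], concerns a specific function and one quantizer shared by all edges. It consists of a formula for the MSE, an optimal point density when a certain kernel is positive and separable, and a relative entropy surrogate otherwise.

Both results descend from the formulas of Bennett [4] and Panter and Dite [5]; see [6] for their history. For the first setting, [3] refers the proof to the distributed functional quantization theory of Misra, Goyal, and Varshney [7]. The simplest treatment of that theory known to us is by Sun, Misra, and Goyal [8]. It uses Taylor's theorem with bounded second derivatives and a continuous positive source density. Matrix products were treated recently in [9]. For the second setting we know of no derivation other than the original.

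Here we prove both results from one averaging lemma and one pointwise inequality, together with an exact identity for the main result. Neither [3] nor any theorem of quantization theory is used in the proofs. The main result needs three small repairs as printed, which are explained in Sec. III.

The design rules are due to [3], and our ingredients are classical. The identity is the Peano kernel form of a quadrature error [10]. The inequality is the pointwise version of the usual Hölder argument [6], [7]. That fine quantization errors behave like uncorrelated uniform variables goes back to [4]; see also [11]. The scalar lower bound reproved in (11), and the device of adding a few evenly spread points, belong to the theory in [12], [13]. Our contribution is the exact reduction and the short proofs.

## II. Quantizers for a Class of Functions

We begin with the tools shared by both settings. A *grid* is a set of points $0=a_0<\dots<a_K=1$, and its *mesh* is the length of its longest interval. Let $\ell(w)$ be the length of the interval containing $w$. Then $\lambda_K=1/(K\ell)$ is a probability density. A bar denotes averaging over each interval of a grid, or over each box of a product of grids.

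A *point density* is a probability density $\lambda$ on $[0,1]$. It *generates* a grid if every interval has $\lambda$-mass $1/K$, in which case $\lambda_K=\bar\lambda$. If $\lambda>0$ almost everywhere, the mesh of these grids tends to zero as $K\to\infty$.

Let $Q$ round $w$ either to the midpoint of its interval (this section) or to the nearer endpoint (Sec. III). Put $\Delta(w)=w-Q(w)$ and $\sigma=\Delta/\ell$. In both cases $\sigma$ is uniformly distributed on $[-\frac12,\frac12]$ as $w$ ranges over an interval. Hence, exactly,

$$K\Delta=\frac{\sigma}{\lambda_K},\qquad |\sigma|\le\frac12,\qquad \bar\sigma=0,\qquad \overline{\sigma^2}=\frac1{12}. \tag{1}$$

*Lemma 1:* Let $h$ be integrable on $[0,1]^m$, and let $f_K$ be uniformly bounded. Along product grids with mesh tending to zero, $\bar h\to h$ in $L^1$ and $\int hf_K=\int h\bar f_K+o(1)$.

*Proof:* The first claim holds for continuous $h$ by uniform continuity. It extends to all $h$ because continuous functions are dense in $L^1$ and averaging does not increase the norm. The second follows from $\int h(f_K-\bar f_K)=\int(h-\bar h)f_K$. ∎

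Next let $h\ge0$ be integrable with $c=\int h^{1/3}>0$, and put $\lambda^*=h^{1/3}/c$. For any point density $\lambda$, the arithmetic–geometric mean inequality applied to $(\lambda^*)^3/\lambda^2,\ \lambda,\ \lambda$ gives

$$\frac{h}{\lambda^2}\ge c^3(3\lambda^*-2\lambda), \tag{2}$$

with equality exactly where $\lambda=\lambda^*$. Here $0/0=0$. Integrating,

$$\int\frac{h}{\lambda^2}\ge c^3,\quad\text{with equality if and only if }\lambda=\lambda^*\text{ a.e.} \tag{3}$$

Since $\lambda^*$ may vanish, we also use $\lambda^{\varepsilon}=(1-\varepsilon)\lambda^*+\varepsilon$, which satisfies

$$\int\frac{h}{(\lambda^\varepsilon)^2}\le\frac{c^3}{(1-\varepsilon)^2}. \tag{4}$$

We say that $\lambda^*$ *attains* a limiting MSE if the grids generated by $\lambda^{\varepsilon_K}$ do so for some $\varepsilon_K\to0$. The fraction of their points in any interval tends to its $\lambda^*$-mass, so their limiting point density is $\lambda^*$.

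Now consider a network with random input $X$, random weights $W\in[0,1]^m$, and output $\Phi(X,W)$. Each edge $e$ has its own quantizer, and the MSE is

$$D=\mathbb E\big(\Phi(X,W)-\Phi(X,Q(W))\big)^2 .$$

*Assumption 1:* $W$ is independent of $X$ and has a joint density $p$ with marginals $p_e$. The map $\Phi(x,\cdot)$ is Lipschitz with constant $L(x)$, where $\mathbb EL(X)^2<\infty$.

This covers bounded inputs with smooth or ReLU activations. By Rademacher's theorem, a Lipschitz function on a cube is differentiable almost everywhere. We may therefore define

$$g_e(w)=\mathbb E\big[(\partial_e\Phi(X,W))^2\,\big|\,W_e=w\big],\qquad c_e=\int(g_ep_e)^{1/3}.$$

*Proposition 1 (cf. [3, Prop. 1]):* Let $\lambda_e^*=(g_ep_e)^{1/3}/c_e$, or $\lambda_e^*=1$ if $c_e=0$, and let $D^*=\frac1{12}\sum_ec_e^3$.

(a) Midpoint quantizers generated by point densities $\lambda_e$ bounded away from zero satisfy
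$$K^2D\to\frac1{12}\sum_e\int\frac{g_ep_e}{\lambda_e^2}.$$
Over all point densities, the right side is minimized by $\{\lambda_e^*\}$, with value $D^*$.

(b) Any quantizers having at most $K$ cells per edge, each an interval, satisfy $\liminf K^2D\ge D^*$. The densities $\{\lambda_e^*\}$ attain this bound.

*Proof:* First take midpoint quantizers on any grids with $\lambda_{K,e}\ge\delta$ for a fixed $\delta>0$. Put

$$Y_K=K\big(\Phi(X,W)-\Phi(X,Q(W))\big),\qquad S_K=\sum_e\partial_e\Phi(X,W)\frac{\sigma_e(W_e)}{\lambda_{K,e}(W_e)}.$$

By (1), both are bounded in absolute value by $R=L(X)\sqrt m/(2\delta)$. By the definition of the derivative, $Y_K-S_K\to0$ almost surely, and hence in $L^2$. The box average of $\sigma_e\sigma_{e'}$ is $1/12$ if $e=e'$ and $0$ otherwise. Expanding $S_K^2$ and applying Lemma 1 with $h=p\,\mathbb E_X[\partial_e\Phi\,\partial_{e'}\Phi]$ gives

$$\mathbb EY_K^2=\frac1{12}\sum_e\int\frac{g_ep_e}{\lambda_{K,e}^2}+o(1). \tag{5}$$

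In (a), $\lambda_{K,e}=\bar\lambda_e\to\lambda_e$ in measure. Dominated convergence in (5) gives the limit, and (3) gives its minimum.

For (b), note that if $|b_K|\le R$ and, given $X$, $b_K$ is constant on each box, then

$$\mathbb E[Y_Kb_K]=\mathbb E[S_Kb_K]+o(1)\to0. \tag{6}$$

Indeed, $b_K\sigma_e/\lambda_{K,e}$ has box average zero, so we may apply Lemma 1 for each input and then dominated convergence.

Now take arbitrary quantizers as in (b). Fix $\eta>0$, and let $n=\lceil\eta K\rceil$ and $N=K+n$. For each edge choose a grid of $N$ intervals containing all cell boundaries and all multiples of $1/n$. Then $\lambda_{N,e}\ge\delta:=\eta/(1+\eta)$. The output error of the given quantizers, multiplied by $N$, equals $Y_N+b$, where $b$ is constant on each box given $X$. Let $b_N$ be $b$ clipped to $[-R,R]$. Since $|Y_N|\le R$, clipping cannot increase $|Y_N+b|$. By (5), (3), and (6),

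$$N^2D\ge\mathbb E(Y_N+b_N)^2\ge\mathbb EY_N^2+2\,\mathbb E[Y_Nb_N]\ge D^*-o(1).$$

As $N/K\to1+\eta$ and $\eta$ is arbitrary, the bound follows. Finally, by (a) and (4), the densities $\lambda_e^\varepsilon$ give a limit of at most $D^*/(1-\varepsilon)^2$. Letting $\varepsilon_K\to0$ slowly enough attains $D^*$. ∎

The vanishing perturbation $\varepsilon_K$ cannot be omitted in this generality.

*Example 1:* Take one weight, $\Phi=w$, and $p$ uniform on $[0,\frac13]\cup[\frac23,1]$, so that $\lambda^*=p$. For odd $K$, the grid generated by $\lambda^*$ has an interval of probability $1/K$ with midpoint $\frac12$. Thus $D\ge1/(36K)$.

## III. Quantizers for a Specific Function

Now the weights are fixed and all edges share one quantizer. The model of [3] keeps the first-order term of the output error and takes the network to be large compared with $K$. Assumptions 1 and 2 of that paper express this term as $\int\Delta G_X$. Here $G_X(w)\,dw$ is the sum of $\partial_e\Phi$ over edges with weight in $dw$, and these derivatives are available from backpropagation. The criterion is therefore

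$$D(Q)=\mathbb E\Big(\int_0^1\Delta(w)G_X(w)\,dw\Big)^2. \tag{7}$$

Like the result of [3], ours concerns this model and not the exact MSE of a finite network. The quantizer rounds to the nearest point of a grid. It has $K+1$ levels rather than $K$, which affects no limit below.

*Assumption 2:* $G_x$ is Lipschitz with constant $B(x)$, where $\mathbb EB(X)^2<\infty$.

This is implied by the bounded derivative used in [3]. Define the bounded symmetric kernel $\mathcal G(w,w')=\mathbb E[G_X'(w)G_X'(w')]$ and the functional

$$J(\lambda)=\iint\frac{\mathcal G(w,w')}{\lambda^2(w)\lambda^2(w')}\,dw\,dw' .$$

At a decision threshold, $\Delta$ changes sign but not magnitude. So $\Delta^2/2$ is continuous, vanishes at $0$ and $1$, and has derivative $\Delta$ except at finitely many points. Integration by parts gives the identity on which the proof rests:

$$\int\Delta\,G_X=-\frac12\int\Delta^2\,G_X'. \tag{8}$$

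To state the surrogate design, we also need the relaxed functional $\tilde J(\Lambda)=|\iint\mathcal G/\Lambda^2|$ of [3], for probability densities $\Lambda$ on the square. Both functionals are considered wherever their integrals are defined. Note that $J(\lambda)=\tilde J(\lambda\otimes\lambda)$, where $(\lambda\otimes\lambda)(w,w')=\lambda(w)\lambda(w')$. We exclude the trivial case $\mathcal G=0$ a.e., in which (8) gives $D=0$ for every $Q$. With $\mathcal G_\pm=\max(\pm\mathcal G,0)$ and $c_\pm=\iint\mathcal G_\pm^{1/3}$, put

$$\Lambda^*=\frac{\sqrt{c_+}\,\mathcal G_+^{1/3}+\sqrt{c_-}\,\mathcal G_-^{1/3}}{Z},\qquad Z=c_+^{3/2}+c_-^{3/2}. \tag{9}$$

*Theorem 1 (cf. [3, Sec. III]):*

(a) If $\int\lambda^{-2}<\infty$, the quantizers generated by $\lambda$ satisfy $K^4D\to J(\lambda)/576$.

(b) Suppose $\mathcal G(w,w')=h(w)h(w')$ with $h\ge0$, and let $c=\int h^{1/3}$. Then
$$\lambda^*=h^{1/3}/c$$
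is the unique minimizer of $J$. Every sequence of grids satisfies $\liminf K^4D\ge c^6/576$, and $\lambda^*$ attains this bound. One may take $\varepsilon_K=0$ if $\int h^{-2/3}<\infty$, in particular if $h$ is continuous and positive.

(c) For any $\mathcal G$, the density $\Lambda^*$ minimizes $\tilde J$. Its marginal $\lambda^\dagger=\int\Lambda^*(\cdot,w')\,dw'$ uniquely minimizes the relative entropy $\mathrm{KL}(\Lambda^*\|\lambda\otimes\lambda)$. If that minimum is zero, $\lambda^\dagger$ minimizes $J$. In case (b), $\lambda^\dagger=\lambda^*$.

*Proof:* (a) By Lemma 1, $\lambda_K=\bar\lambda\to\lambda$ in measure. By Jensen's inequality, $\int\lambda_K^{-2}\le\int\lambda^{-2}$. Hence, by dominated convergence,
$$\int|\lambda_K^{-2}-\lambda^{-2}|\le2\int(\lambda^{-2}-\lambda_K^{-2})_+\to0 .$$
Now (1) and Lemma 1 give, for each input,
$$K^2\int\Delta^2G_X'=\int\frac{\sigma^2G_X'}{\lambda_K^2}=\int\frac{\sigma^2G_X'}{\lambda^2}+o(1)\to\frac1{12}\int\frac{G_X'}{\lambda^2}.$$
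The left side is at most $B(X)\int\lambda^{-2}$ in absolute value. Substitute in (8), square, and take expectations using dominated convergence.

(b) Here $J(\lambda)=(\int h/\lambda^2)^2$, so (3) identifies the minimizer. Squaring (8) and taking expectations gives, at every rate,

$$D(Q)=\frac14\Big(\int h\Delta^2\Big)^2. \tag{10}$$

For the lower bound we may assume that the mesh tends to zero: adding the multiples of $1/\lceil\sqrt K\rceil$ to a grid cannot increase $\Delta^2$, and multiplies $K$ by $1+o(1)$. Then (1) and (2) give

$$K^2\int h\Delta^2=\int\sigma^2\frac{h}{\lambda_K^2}\ge c^3\int\sigma^2(3\lambda^*-2\lambda_K)\to\frac{c^3}{12}, \tag{11}$$

because $\int\sigma^2\lambda_K=1/12$ exactly and $\int\sigma^2\lambda^*\to1/12$ by Lemma 1. With (10), this proves the bound. If $\int h^{-2/3}<\infty$, part (a) applies to $\lambda^*$ and gives equality. Otherwise apply (a) to $\lambda^\varepsilon$, use (4), and let $\varepsilon_K\to0$ slowly enough.

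(c) Since $\iint\mathcal G=\mathbb E(\int G_X')^2\ge0$ and $\mathcal G$ is nontrivial, $c_+>0$. If $c_-=0$, the first claim is (3), whose proof is the same on the square. If $c_->0$, then (9) gives $\iint\mathcal G_\pm/(\Lambda^*)^2=Z^2$ for both signs, so $\tilde J(\Lambda^*)=0$.

By symmetry both marginals of $\Lambda^*$ equal $\lambda^\dagger$, so
$$\mathrm{KL}(\Lambda^*\|\lambda\otimes\lambda)=\mathrm{KL}(\Lambda^*\|\lambda^\dagger\otimes\lambda^\dagger)+2\,\mathrm{KL}(\lambda^\dagger\|\lambda).$$
The first term on the right is finite because $\Lambda^*$ is bounded. The second is nonnegative and vanishes only at $\lambda=\lambda^\dagger$. If the minimum is zero, then $\Lambda^*=\lambda^\dagger\otimes\lambda^\dagger$, and so $J(\lambda^\dagger)=\tilde J(\Lambda^*)\le J(\lambda)$ for all $\lambda$. In case (b), (9) reads $\Lambda^*=\lambda^*\otimes\lambda^*$. ∎

The two special cases in [3] follow at once. The uniform quantizer has $J(1)=\mathbb E(G_X(1)-G_X(0))^2$. If $G_X'$ is nonnegative and does not depend on $X$, part (b) applies with $h=G_X'$.

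Theorem 1 departs from the printed statements of [3] in three places.

1. In [3, eq. (3)], the coefficient $1/(24K^2)$ of the output error is not squared on passing to the MSE. It should be $1/(576K^4)$. The minimizer is unchanged.
2. The two mixture weights defining $\Lambda^*$ are interchanged in [3]. Those in (9) produce the intended cancellation. The relative entropy identity holds for either choice.
3. The intervals outside the extreme representation points are discarded in [3], although they can contribute at the leading order $K^{-2}$. Taking $0$ and $1$ as representation points removes them.

Some convention of the last kind is necessary, since the point density alone does not determine the MSE.

*Example 2:* Let $G_X(w)=w$. For the points $k/K$, (8) gives an error of $-1/(24K^2)$. For the points $(k-\frac12)/K$, integration by parts leaves the boundary term $\Delta(1)^2/2=1/(8K^2)$, so the error is $1/(12K^2)$. Both quantizers have uniform point density, yet their MSEs differ by a factor of four.

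## IV. Conclusion

The optimal weight quantizers of [3] follow from interval averaging and the arithmetic–geometric mean inequality. For a specific function, identity (10) explains why the classical cube-root rule reappears: with a positive separable kernel, the design problem is ordinary scalar quantization of a source with density proportional to $h$, with the two end points fixed. The resulting lower bounds hold for arbitrary sequences of grids, whether or not a fixed point density generates them. For other kernels, the guarantee on $\lambda^\dagger$ remains one of relative entropy rather than MSE, as in [3].

## References

[1] S. Han, H. Mao, and W. J. Dally, "Deep compression: Compressing deep neural networks with pruning, trained quantization and Huffman coding," arXiv:1510.00149, Oct. 2015.

[2] Y. Choi, M. El-Khamy, and J. Lee, "Towards the limit of network quantization," in *Proc. Int. Conf. Learn. Represent. (ICLR)*, 2017.

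[3] A. Chatterjee and L. R. Varshney, "Towards optimal quantization of neural networks," in *Proc. IEEE Int. Symp. Inf. Theory (ISIT)*, 2017.

[4] W. R. Bennett, "Spectra of quantized signals," *Bell Syst. Tech. J.*, vol. 27, pp. 446–472, 1948.

[5] P. F. Panter and W. Dite, "Quantization distortion in pulse-count modulation with nonuniform spacing of levels," *Proc. IRE*, vol. 39, no. 1, pp. 44–48, 1951.

[6] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, vol. 44, no. 6, pp. 2325–2383, 1998.

[7] V. Misra, V. K. Goyal, and L. R. Varshney, "Distributed scalar quantization for computing: High-resolution analysis and extensions," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, pp. 5298–5325, 2011.

[8] J. Z. Sun, V. Misra, and V. K. Goyal, "Distributed functional scalar quantization simplified," arXiv:1206.1299, Jun. 2012.

[9] C. Ang, S. Kim, and M. Pilanci, "Optimal scalar quantization for matrix multiplication: Closed-form density and phase transition," arXiv:2603.19559, Mar. 2026.

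[10] P. J. Davis and P. Rabinowitz, *Methods of Numerical Integration*, 2nd ed. Academic Press, 1984.

[11] D. Marco and D. L. Neuhoff, "The validity of the additive noise model for uniform scalar quantizers," *IEEE Trans. Inf. Theory*, vol. 51, no. 5, pp. 1739–1755, 2005.

[12] J. A. Bucklew and G. L. Wise, "Multidimensional asymptotic quantization theory with $r$th power distortion measures," *IEEE Trans. Inf. Theory*, vol. 28, no. 2, pp. 239–247, 1982.

[13] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics, vol. 1730. Springer, 2000.
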